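# When do Piecewise Constant Systems have Bounded Sensitivity to Cumulative Perturbations?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider dynamical systems whose drift is constant on each of finitely many polyhedral cells, and ask how far a disturbance with a bounded running integral can move a trajectory. A bound independent of the time horizon is known when the drift is the negative subgradient field of a convex function. We drop both the convexity and the gradient assumptions.

For systems in $\mathbb R^n$ whose cells are cones, we prove a dichotomy. Either the sensitivity to initial conditions over a horizon $T$ grows at least as fast as $\sqrt T$, or the sensitivity to cumulative perturbations exceeds it by at most a factor $O(\log^{n-1}T)$. The square-root threshold is sharp, and so is the logarithmic factor in the plane.

We then consider systems, conical or not, whose trajectories have a uniformly bounded number of breakpoints. Such a system has bounded sensitivity if and only if both it and its recession system have unique trajectories.

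## 1. Introduction

Consider a system $\dot x\in F(x)$ in $\mathbb R^n$, and a second copy with the same initial state that receives a cumulative disturbance $U$:

$$\tilde x(t)=x(0)+\int_0^t\xi(s)\,ds+U(t),\qquad \xi(t)\in F(\tilde x(t)).\tag{1}$$

The system has *bounded sensitivity* if there is a constant $C$ such that, for all such pairs and all $t$,

$$\|\tilde x(t)-x(t)\|\le C\sup_{s\le t}\|U(s)\|.\tag{2}$$

For a queueing network, (2) converts a fluctuation bound on the arrivals into an error bound for the fluid approximation [4].

A disturbance with a single jump amounts to a change of initial state, so (2) requires Lipschitz dependence on initial conditions. It appears to require much more, because a bounded $U$ can jump back and forth arbitrarily often and the effects can accumulate. Sharifnassab and Golestani [1] exhibit this accumulation in linear systems with periodic orbits, and in subgradient fields of convex functions with infinitely many linear pieces.

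When the convex function has finitely many linear pieces, (2) holds by a theorem of Sharifnassab, Tsitsiklis and Golestani [2]. Their class includes the finite-partition systems that are nonexpansive in the Euclidean norm [3]. Many piecewise constant systems lie outside it, for example typical fluid models of priority networks. The problem of finding further classes that satisfy (2) is posed in [1].

In this paper we treat piecewise constant systems without assuming a potential or an invariant norm. There are two main results.

- For a *conical* system, the two kinds of sensitivity agree up to a factor $O(\log^{n-1}T)$, unless the sensitivity to initial conditions is already of order at least $\sqrt T$ (Theorem 2). Below this threshold, any disturbance of size $\epsilon$ acts like polylogarithmically many jumps of size $O(\epsilon)$ (Theorem 3).
- For a piecewise constant system with *bounded switching*, (2) is equivalent to uniqueness of trajectories for the system and for its large-scale limit (Theorem 4). The bound of [2] is a special case, although our constants are not explicit.

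A related literature gives Lipschitz estimates for polyhedral Skorokhod problems under geometric conditions on the reflection directions [5, 6]. Those estimates compare two arbitrary inputs, which is a stronger property and can fail in our setting (Section 4). For general discontinuous systems, uniqueness gives continuous dependence on a finite horizon, without a rate [7]. Ancona and Bressan [8] obtain a linear rate for generic planar patchy fields, in terms of the total variation of $U$. Olver, Sering and Vargas Koch [9] study approximate solutions of one particular piecewise constant system, which describes Nash flows over time.

Like the arguments in [2] and [9], ours is an induction over local systems. We also use the spread systems of [1], and the device of Bénilan and Crandall [10] of comparing a trajectory with its own rescalings.

Section 2 contains the definitions, and Sections 3 and 4 state the results. Section 5 develops the main tool. The remaining proofs are in Sections 6–8, and Section 9 lists open problems.

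## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $B(x,r)$ for a closed ball. A finite family of affine hyperplanes partitions $\mathbb R^n$ into *cells*. These are the nonempty sets on which each defining affine function has a prescribed sign: positive, zero or negative.

**Definition 1 (Piecewise Constant System).** A set-valued map $F$ on $\mathbb R^n$ is a *piecewise constant system* if:

1. it is constant on each cell of a finite family of hyperplanes, and each value is a convex polytope or is empty;
2. its graph is closed;
3. every point of $D=\{x:F(x)\ne\emptyset\}$ is the initial state of a *trajectory*, that is, a Lipschitz function on $[0,\infty)$ with $\dot x\in F(x)$ almost everywhere.

The system is *conical* if all the hyperplanes pass through the origin. It has *unique trajectories* if each initial state determines its trajectory.

We fix $V\ge1$ that bounds the norms of all drifts. By conditions 1 and 2, $D$ is closed, and $F(x')\subseteq F(x)$ for all $x'$ sufficiently close to $x$.

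The basic example assigns one drift to each full-dimensional cell, and lets $F(x)$ be the convex hull of the drifts adjacent to $x$. We call this a *Filippov system*. For such systems, condition 3 is automatic [7].

A second example is the fluid model of a multiclass network under preemptive static priorities [12]. Here $D$ is the nonnegative orthant, and the drift is an affine function of the service efforts $u\ge0$. For each class $k$, the total effort given to $k$ and to the higher priority classes at its station is at most one, with equality if $x_k>0$. This system is conical.

**Definition 2 (Perturbed Trajectories).** A function $\tilde x$ is a *perturbed trajectory* if it satisfies (1) with $\xi$ measurable, $U$ right-continuous and $U(0)=0$. A Lipschitz function $y$ is an *$\epsilon$-trajectory* if

$$\dot y(t)\in\operatorname{Conv}F\big(B(y(t),\epsilon)\big)\quad\text{for almost every }t.$$

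Thus $\epsilon$-trajectories are the trajectories of the $\epsilon$-spread system of [1]. If $\|U\|\le\epsilon$, then $\tilde x-U$ is an $\epsilon$-trajectory. The converse below is a version of the simulation lemma of [1]. We prove it in Appendix A.

**Lemma 1.** Let $\epsilon>0$, let $y$ be an $\epsilon$-trajectory, and let $x_0\in D\cap B(y(0),\epsilon)$. There is a perturbed trajectory starting at $x_0$ with $\|U\|\le3\epsilon$ and $\|\tilde x-y\|\le2\epsilon$ at all times.

We will use two elementary facts.

*Extension.* An $\epsilon$-trajectory on $[0,T]$ extends to $[0,\infty)$. Indeed, $y(T)$ is within $\epsilon$ of some $p\in D$, and we can append a translate of a trajectory from $p$.

*Compactness.* If $y_k$ are $\epsilon_k$-trajectories with $\epsilon_k\to0$ and $y_k(0)$ bounded, then a subsequence converges locally uniformly to a trajectory. A limit $y$ exists by the Arzelà–Ascoli theorem. Near any time $t$, the velocities of $y_k$ lie in the polytope $F(y(t))$ for large $k$, and hence so do the difference quotients of $y$.

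For comparison, we recall the known positive result. An *FPCS system* is a map $F=-\partial\Phi$, where $\Phi$ is the maximum of finitely many affine functions.

**Theorem 1 ([2]).** Inequality (2) holds for each FPCS system, with a constant depending on the system.

## 3. Sensitivity of Conical Systems

Let $F$ be conical, with $D$ containing a nonzero point. For $T>0$, define

$$K(T)=\sup\{\|x(t)-x'(t)\|:\ t\le T,\ \|x(0)-x'(0)\|\le1\},$$

$$G(T)=\sup\{\|\tilde x(t)-x(t)\|:\ t\le T,\ \tilde x(0)=x(0),\ \|U\|\le1\text{ on }[0,t]\}.$$

Here $x,x'$ range over trajectories and $\tilde x$ over perturbed trajectories. Both functions are nondecreasing, and $K\ge1$.

If $y$ is an $\epsilon$-trajectory and $a>0$, then $t\mapsto ay(t/a)$ is an $a\epsilon$-trajectory. Perturbed trajectories scale in the same way. Consequently,

$$\|x(t)-x'(t)\|\le\delta K(t/\delta)\qquad\text{whenever }\|x(0)-x'(0)\|\le\delta,\tag{3}$$

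and the worst deviation caused by a perturbation of size $\epsilon$ is $\epsilon G(T/\epsilon)$. Bounded sensitivity means that $G$ is bounded.

Either $K(T)\ge c\sqrt T$ for some $c>0$ and all $T$, or else

$$\liminf_{T\to\infty}K(T)/\sqrt T=0.\tag{4}$$

**Theorem 2 (Sensitivity of Conical Systems).** Every conical system satisfies $K\le G$. If (4) holds, there is a constant $C$ such that:

(a) for all $T>0$,
$$G(T)\le C\,K(T)\log^{n-1}(e+T);$$

(b) if a trajectory $x$ is piecewise affine with $N$ breakpoints on $[0,t]$, then (2) holds for $x$ at time $t$, with constant $C^{N+1}$.

In particular, for every conical system, $G$ grows at most polylogarithmically if and only if $K$ does. The case of bounded $K$ gives the following.

**Corollary 1.** Suppose that the trajectories of a conical system depend on their initial states in a Lipschitz manner, uniformly in time. This holds, for instance, if the system is nonexpansive in some norm. Then there is a constant $C$ such that every perturbation bounded by $\epsilon>0$ satisfies
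$$\|\tilde x(t)-x(t)\|\le C\epsilon\log^{n-1}(e+t/\epsilon).$$

Part (a) of Theorem 2 follows from a description of all perturbed trajectories.

**Theorem 3 (Reduction to Few Jumps).** For a conical system satisfying (4), there is a constant $C$ with the following property. For every $\epsilon>0$ and every $\epsilon$-trajectory $y$, any interval $[0,T]$ can be divided into at most $C\log^{n-1}(e+T/\epsilon)$ subintervals, on each of which $y$ stays within $C\epsilon$ of an unperturbed trajectory.

Both theorems are proved in Section 6. The next result, proved in Section 8, shows that neither the threshold nor the logarithm can be removed.

**Proposition 1.** There exist conical Filippov systems with the following properties.

(a) In $\mathbb R^2$: $K(T)=O(\sqrt T)$, while $G(T)\ge cT^{2/3}$ for some $c>0$ and all large $T$.

(b) In $\mathbb R^2$: $K$ is bounded, while $G(T)\ge c\log T$ for some $c>0$ and all large $T$.

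(c) In $\mathbb R^5$: the system is nonexpansive in the maximum norm, and has unbounded sensitivity.

Part (c) contrasts with the Euclidean case, where nonexpansive Filippov systems have bounded sensitivity [2, 3].

## 4. Sensitivity of Systems with Bounded Switching

All three examples in Proposition 1 have trajectories with infinitely many breakpoints. When the number of breakpoints is uniformly bounded, we obtain an exact criterion.

**Definition 3 (Bounded Switching).** A piecewise constant system has *bounded switching* if, for some $N$, every point of $D$ is the initial state of a piecewise affine trajectory with at most $N$ breakpoints.

For a cell $\sigma$, let $\operatorname{rec}\sigma$ be the recession cone of its closure. Thus $p+su\in\sigma$ whenever $p\in\sigma$, $u\in\operatorname{rec}\sigma$ and $s\ge0$.

**Definition 4 (Recession System).** The *recession system* of $F$ is
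$$F_\infty(u)=\operatorname{Conv}\bigcup_{\sigma:\ u\in\operatorname{rec}\sigma}F(\sigma).$$

This conical system describes $F$ at large scales. If $F$ is conical, then $F_\infty=F$.

**Theorem 4 (Sensitivity under Bounded Switching).** A piecewise constant system $F$ with bounded switching has bounded sensitivity if and only if both $F$ and $F_\infty$ have unique trajectories. The "only if" part holds without bounded switching.

The proof is in Section 7. We make three comments.

First, Theorem 4 contains Theorem 1. An FPCS system has bounded switching, because its speed takes finitely many values and decreases at every breakpoint [2]. The map $-F$ is monotone. Applying monotonicity at $p+su$ and $p'+su'$ and letting $s\to\infty$ shows that $-F_\infty$ is monotone too. Hence both systems have unique trajectories.

Second, the condition on $F_\infty$ is needed. Take the planar Filippov system with drift $(1,-1)$ for $x_2>1$, drift $0$ for $|x_2|<1$, and drift $(1,1)$ for $x_2<-1$. Its trajectories are unique and have at most one breakpoint. However, $F_\infty$ contains both $0$ and $(1,0)$ on the line $x_2=0$, so sensitivity is unbounded.

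Third, it is asked in [1] whether (2) implies the strong bound, in which two perturbed trajectories are compared in terms of $\sup\|U_1-U_2\|$. It does not. The scalar Filippov system with drift $1$ for $x<0$ and drift $2$ for $x>0$ satisfies (2) by Theorem 4. The gap between two of its trajectories doubles when both cross the origin. A common perturbation can send both back to the negative half-line any number of times, without changing $U_1-U_2$.

## 5. Local Structure of Conical Systems

Throughout this section, $F$ is conical. Call $F$ *regular* if it satisfies (4), or if it has unique trajectories and bounded switching. Letting $\delta\to0$ along a suitable sequence in (3) shows that (4) also implies uniqueness.

By uniqueness and scaling, the trajectory of a regular system from the origin has the form $t\mapsto tv$. We call $v$ the *terminal velocity*. By compactness, every trajectory satisfies $x(t)/t\to v$.

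### 5.1 Tangent systems

Let $L$ be the intersection of all the hyperplanes, with $L=\mathbb R^n$ if there are none. It is a cell contained in $D$, and $F$ is invariant under translations by $L$. The *rank* of $F$ is the codimension of $L$. Put
$$\rho(x)=\operatorname{dist}(x,L).$$

The *star* of a cell $\sigma$ is the set of points lying strictly on the same side as $\sigma$ of every hyperplane that does not contain $\sigma$. It is an open cone, invariant under translations by $L$. It is also the union of the cells whose closures contain $\sigma$, so if it meets $D$, then $\sigma\subseteq D$.

The stars of the cells $\sigma\ne L$ cover the unit sphere of $L^\perp$. A Lebesgue number for this cover gives $\gamma\in(0,1)$ such that

$$\text{for every }x\notin L,\ \ B(x,\gamma\rho(x))\text{ lies in the star of some cell }\sigma\ne L.\tag{5}$$

For $\sigma\subseteq D$ and $z\in\sigma$, define the *tangent system* by $F_\sigma(u)=F(cz+u)$ for all large $c$. Its hyperplanes are those containing $\sigma$, and we denote their intersection by $L_\sigma$. It agrees with $F$ on the star of $\sigma$, and has smaller rank than $F$ if $\sigma\ne L$.

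Translation by a large multiple of $z$ leaves $F_\sigma$ unchanged and moves any bounded set into the star. On bounded time intervals, therefore, the trajectories of $F_\sigma$ are translates of trajectories of $F$. It follows that $F_\sigma$ is a conical system, and that it inherits uniqueness, the bound on breakpoints, and any upper bound on $K$. In particular, *tangent systems of a regular system are regular*.

### 5.2 Straightening of perturbed trajectories

The following is our main tool.

**Proposition 2.** For every regular system there is a constant $M\ge1$ with the following property. If $\epsilon\ge0$ and $y$ is an $\epsilon$-trajectory, then from time $M(\rho(y(0))+\epsilon)$ onward, $y$ stays within $M\epsilon$ of a trajectory with constant velocity $v$.

Since speeds are at most $V$, the proposition implies

$$\|y(t)-y(s)-(t-s)v\|\le4VM\big(\rho(y(s))+\epsilon\big),\qquad t\ge s.\tag{6}$$

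This resembles the oscillation inequality for the Skorokhod problem [11].

*Proof.* We use induction on the rank. In rank zero, uniqueness forces $F\equiv\{v\}$, and there is nothing to prove. Suppose that the rank is positive, and let $M_0\ge1$ be a constant that works for all tangent systems of smaller rank.

**Step 1: capture near a steady point.** Call $z\notin L$ *steady* if $t\mapsto z+tv$ is a trajectory that remains in the cell $\sigma$ of $z$. We claim that each steady $z$ has an $\eta>0$ with the following property:

> If $\|y(0)-z\|+\epsilon\le\eta$, then from time $1$ onward, $y$ stays within $M_0\epsilon$ of a trajectory with constant velocity $v$.

We have $v\in L_\sigma\cap F(\sigma)$, so $v$ is also the terminal velocity of $F_\sigma$. An affine function of $t$ with no zero on $[0,\infty)$ has nondecreasing absolute value. Hence there is $r>0$ such that all the balls $B(z+tv,r)$, $t\ge0$, lie in the star of $\sigma$.

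Choose $\eta$ with $(1+4VM_0)\eta<\min(1,r/2)$. Until $\|y(t)-z-tv\|$ reaches $r/2$, the path $y$ is an $\epsilon$-trajectory of $F_\sigma$. Since $z\in L_\sigma$, inequality (6) for $F_\sigma$ gives, up to that time,
$$\|y(t)-z-tv\|\le(1+4VM_0)\eta<r/2.$$
So the value $r/2$ is never reached.

The induction hypothesis now provides a trajectory of $F_\sigma$ with constant velocity $v$, which is within $M_0\epsilon$ of $y$ from time $M_0\eta\le1$ onward. It lies in the star, and is therefore a trajectory of $F$. This proves the claim.

**Step 2: the case $v\notin L$.** Here $v$ itself is steady. Take $\eta$ from Step 1. By compactness and uniqueness, there is $\delta>0$ such that
$$\|y(0)\|+\epsilon\le\delta\quad\Longrightarrow\quad\|y(1)-v\|+\epsilon\le\eta.$$
Step 1 then controls such a $y$ from time $2$ onward.

For a general $y$, translate along $L$ so that $\|y(0)\|=\rho(y(0))$, and rescale so that $\|y(0)\|+\epsilon=\delta$. (If this sum is zero, use uniqueness.) The proposition follows with $M=\max(2/\delta,M_0)$.

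**Step 3: the case $v\in L$, unperturbed trajectories.** Replace $F$ by $F-v$ and every path $y(t)$ by $y(t)-tv$, adjusting $V$. We may thus assume that $v=0$. Every point of $L$ is now an equilibrium, and every equilibrium outside $L$ is steady.

We claim that a trajectory $x$ with $\|x(0)\|=1$ and $\rho(x(t))\ge1/2$ for all $t$ comes to rest in finite time.

Under bounded switching, $x$ is eventually affine, and its final velocity is $v=0$.

Under (4), fix $t\ge1$ and put $R=\rho(x(t))$. Comparison with the zero trajectory gives
$$1/2\le R\le\|x(t)\|\le K(t).$$
For $s\in[0,R]$, let $a=1+s/t$. The trajectory $\tau\mapsto x(a\tau)/a$ starts within $R/t$ of $x(0)$. By (3),
$$\|x(t+s)/a-x(t)\|\le\frac RtK(t^2/R)\le\frac RtK(2t^2).$$
Also,
$$\|x(t+s)-x(t+s)/a\|\le\frac Rt\|x(t+s)\|\le\frac Rt(1+V)K(t).$$
Adding these bounds, we obtain

$$\frac1R\max_{0\le s\le R}\|x(t+s)-x(t)\|\le(2+V)\frac{K(2t^2)}t.\tag{7}$$

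By (4), the right side tends to zero along a sequence $t_k\to\infty$. Let $R_k=\rho(x(t_k))$, and let $\ell_k$ be the projection of $x(t_k)$ on $L$. The trajectories
$$s\mapsto\big(x(t_k+R_ks)-\ell_k\big)/R_k$$
start on the unit sphere of $L^\perp$. By compactness and (7), a subsequence converges on $[0,1]$ to a constant trajectory $z\notin L$. The point $z$ is steady. Step 1 with $\epsilon=0$ shows that one of the rescaled trajectories comes to rest, and hence so does $x$.

**Step 4: an alternative for perturbed trajectories.** There are constants $\delta,M_1>0$ such that, whenever $\rho(y(s))=R>0$ and $\epsilon\le\delta R$, at least one of the following holds:

(i) $\rho(y(t))=R/2$ for some $t\in[s,s+M_1R]$;

(ii) from time $s+M_1R$ onward, $y$ stays within $M_0\epsilon$ of a fixed equilibrium.

By translation and scaling, we may take $s=0$ and $R=\|y(0)\|=1$. If the assertion is false, there are $\epsilon_k$-trajectories $y_k$, with $\epsilon_k\to0$, for which both alternatives fail with $M_1=k$. A limiting trajectory $x$ has $\rho(x(t))\ge1/2$ for all $t$. By Step 3, it reaches a steady point at some time $t_0$. For large $k$, Step 1 applies to $y_k(t_0+\cdot)$ and gives (ii), a contradiction.

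**Step 5: the distance from $L$.** Put $R_0=\epsilon/\delta$, and apply Step 4 repeatedly as long as $\rho(y)>R_0$. The durations sum to at most $2M_1\rho(y(0))$. If (ii) occurs, we are done. Otherwise,
$$\rho(y(s))\le R_0\quad\text{for some }s\le2M_1\rho(y(0)).$$
When $\epsilon=0$, this follows by continuity, and $y$ is at rest after time $s$ by uniqueness.

Let $\epsilon>0$, and consider $t>s$ with $\rho(y(t))>R_0$. Let $s'$ be the last time before $t$ at which $\rho(y)=R_0$. Either $t\le s'+M_1R_0$, or (i) fails at $s'$ and so (ii) holds there. In both cases,

$$\rho(y(t))\le(1+VM_1)R_0+2M_0\epsilon.\tag{8}$$

Thus $\rho(y(t))=O(\epsilon)$ for all $t\ge s$.

**Step 6: the motion along $L$.** The polytope $P=F(0)$ contains every value of $F$. Any $u\in P\cap L$ gives a trajectory $t\mapsto tu$, so uniqueness implies $P\cap L=\{0\}$. The cone generated by $P$ is closed, because $P$ is a polytope, and it meets $L$ only at the origin. Hence there is a constant $c$ with $\|u\|\le c\rho(u)$ on this cone.

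Since $y(t)-y(s)\in(t-s)P$, inequality (8) gives
$$\|y(t)-y(s)\|\le c\big(\rho(y(t))+\rho(y(s))\big)=O(\epsilon),\qquad t\ge s.$$
So after time $s$, the path $y$ stays within $O(\epsilon)$ of the projection of $y(s)$ on $L$, which is an equilibrium. ∎

### 5.3 Sensitivity of a straight segment

**Lemma 2.** For every regular system there is a constant $C$ with the following property. If a trajectory $x$ is affine on $[0,T]$ and $y$ is an $\epsilon$-trajectory, then
$$\|y(t)-x(t)\|+\epsilon\le C\big(\|y(0)-x(0)\|+\epsilon\big),\qquad t\le T.$$
Consequently, if $x$ is piecewise affine with $N$ breakpoints, the same bound holds with $C^{N+1}$.

*Proof.* We use induction on the rank, the case of rank zero being trivial. Let $C_0\ge1$ work for all tangent systems of smaller rank. Put $d=\|y(0)-x(0)\|+\epsilon$. By uniqueness, we may assume $d>0$. Define
$$J=\lceil2\pi/\gamma\rceil,\qquad C_1=C_0^J,\qquad A=4C_1/\gamma.$$
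Let $t_1$ be the first time in $[0,T]$ at which $\rho(x)\le Ad$, or $T$ if there is none.

Suppose that $t_1>0$. On $[0,t_1]$, the direction of the projection of $x(t)$ on $L^\perp$ travels a spherical distance of at most $\pi$. Divide $[0,t_1]$ into $J$ intervals, on each of which it travels at most $\gamma/2$. By (5), on each interval the balls $B(x(t),\gamma\rho(x(t))/2)$ lie in the star of a single cell $\sigma\ne L$. Their radii are at least $2C_1d$.

As long as $\|y-x\|+\epsilon\le2C_1d$, we can therefore apply the induction hypothesis on each successive interval. It gives $\|y-x\|+\epsilon\le C_1d$. By continuity, this bound holds throughout $[0,t_1]$. It is trivial when $t_1=0$.

If $t_1<T$, then $\rho(x(t_1))\le Ad$ and $\rho(y(t_1))+\epsilon\le(A+C_1)d$. Applying (6) to both paths gives
$$\|y(t)-x(t)\|\le C_1d+4VM(2A+C_1)d,\qquad t\ge t_1.\qquad∎$$

## 6. Proofs of Theorems 2 and 3

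**Proof of Theorem 3.** We prove the statement by induction on the rank $r$, with exponent $\max(r-1,0)$ in place of $n-1$. In rank zero, $y$ is itself a trajectory.

Let $r\ge1$, and let $C_0\ge1$ work for all tangent systems of smaller rank. With $M$ from Proposition 2, define
$$t_*=\min_{t\ge0}\big[t+M(\rho(y(t))+\epsilon)\big],\qquad A=4MC_0/\gamma.$$

Proposition 2, applied at a minimizing time, shows that $y$ stays within $M\epsilon$ of a single trajectory on $[t_*,\infty)$. On $[t_*-A\epsilon,t_*]\cap[0,\infty)$, it stays within $(1+2VA)\epsilon$ of any trajectory that starts within $\epsilon$ of it. These two intervals therefore need no subdivision.

For $0\le t\le t_*-A\epsilon$, the definition of $t_*$ gives

$$\rho(y(t))\ge\frac{t_*-t}M-\epsilon\ge\frac{t_*-t}{2M}\ge\frac{2C_0\epsilon}\gamma.\tag{9}$$

If $r=1$, then throughout this period $y$ stays on one side of the hyperplane $L$, at distance greater than $\epsilon$. It is then an unperturbed trajectory, and we are done.

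Let $r\ge2$ and $b=\gamma/(4MV)$. By (9), during $[t,t+b(t_*-t)]$ the path $y$ moves by at most $\gamma\rho(y(t))/2$. By (5) and (9), the $C_0\epsilon$-neighborhood of this part of the path lies in the star of a single cell $\sigma\ne L$. So the induction hypothesis for $F_\sigma$ applies. It divides the intersection of this interval with $[0,T]$ into $O(\log^{r-2}(e+T/\epsilon))$ pieces. The approximating trajectories lie in the star, and hence are trajectories of $F$.

Finally, cover $[0,\min(T,t_*-A\epsilon)]$ by consecutive intervals of this kind. Their endpoints satisfy $t_*-t_j=(1-b)^jt_*$. If $T\le t_*/2$, then $O(1)$ of them suffice. Otherwise $t_*<2T$, and $O(\log(e+T/\epsilon))$ of them suffice. Multiplying the two counts completes the induction. ∎

**Proof of Theorem 2.** Let $x,x'$ be trajectories whose initial states are at distance at most one. The path that equals $x$ on $[0,\delta)$ and $x'$ afterwards is a perturbed trajectory with $\|U\|\le1+2V\delta$. Rescaling and letting $\delta\to0$ gives $K\le G$.

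For (a), let $\|U\|\le1$, and apply Theorem 3 to the $1$-trajectory $y=\tilde x-U$. We obtain $m\le C\log^{n-1}(e+T)$ intervals, with approximating trajectories $x_1,\dots,x_m$. Extend each of these to time $T$, and put $x_0=x$. We may assume $C\ge1$.

At the start of the $j$th interval, $x_j$ and $x_{j-1}$ are within $2C$ of each other. By (3), they remain within $2CK(T)$ until time $T$. Summing over $j$,
$$\|\tilde x(t)-x(t)\|\le1+C+2CmK(T),\qquad t\le T.$$
This proves (a), since $K\ge1$.

Part (b) is Lemma 2 applied to $y=\tilde x-U$, with $\epsilon=\sup_{s\le t}\|U(s)\|$. ∎

## 7. Proof of Theorem 4

*Necessity.* Suppose that (2) holds. By Lemma 1, any $\epsilon$-trajectory $y$ and any trajectory $x$ with $\|y(0)-x(0)\|\le\epsilon$ satisfy

$$\|y(t)-x(t)\|\le(3C+2)\epsilon,\qquad t\ge0.\tag{10}$$

A trajectory is an $\epsilon$-trajectory for every $\epsilon>0$, so $F$ has unique trajectories.

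Choose a point $p_\sigma$ in each cell, and let $R>0$ bound the norms of these points. If $u\in\operatorname{rec}\sigma$, then $p_\sigma+u\in\sigma$. Therefore
$$F_\infty(u)\subseteq\operatorname{Conv}F(B(u,R)),$$
and every trajectory of $F_\infty$ is an $R$-trajectory of $F$.

By (10), two trajectories of $F_\infty$ with the same initial state stay within $2(3C+2)R$ of each other. The same bound applies to all their rescalings, so they coincide.

*Sufficiency.* We make the system conical by adding a coordinate. On $\mathbb R^{n+1}$, define
$$\widehat F(x,h)=\begin{cases}F(x/h)\times\{0\},&h>0,\\ F_\infty(x)\times\{0\},&h=0,\\ \emptyset,&h<0.\end{cases}$$
Replace each hyperplane $a^Tx=b$ of $F$ by $a^Tx=bh$, and add the hyperplane $h=0$. The map $\widehat F$ is constant on the resulting cells, because membership in $\operatorname{rec}\sigma$ is determined by the signs of the functions $a^Tx$.

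The graph of $\widehat F$ is closed. Indeed, the cones $\operatorname{rec}\sigma$ are closed, and if $(x_k,h_k)\to(u,0)$ with $h_k>0$ and $x_k/h_k\in\sigma$, then $u\in\operatorname{rec}\sigma$.

The coordinate $h$ is constant along trajectories. For $h>0$, the trajectories are rescalings of those of $F$, so they exist, are unique, and have at most $N$ breakpoints.

Every point $(u,0)$ of the domain is the limit of points $(u+p_\sigma/k,1/k)$ of the domain, for a suitable cell $\sigma$. By compactness, which does not use condition 3 of Definition 1, the trajectories from these points have a limit that is a trajectory from $(u,0)$. This limit has at most $N$ breakpoints. It is the only trajectory from $(u,0)$, by the assumption on $F_\infty$.

Thus $\widehat F$ is a regular conical system. If $\|U\|\le\epsilon$ on $[0,t]$, then $(\tilde x-U,1)$ is an $\epsilon$-trajectory of $\widehat F$ on that interval. Applying Lemma 2 to this path and to $(x,1)$ gives (2). ∎

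## 8. Proof of Proposition 1

### 8.1 The planar examples

We use a classical family of spirals [7]. For $a\in\{1,1/2\}$, give the first quadrant the drift $(-1,a)$. Define the other drifts by symmetry under the counterclockwise quarter turn $Q$, and take the Filippov system.

Trajectories cross the half-axes transversally. Away from the origin, $r=|x_1|+|x_2|$ has derivative $a-1$, so no trajectory leaves the origin. The trajectory $x$ from $(d_0,0)$ has successive straight legs of durations $a^jd_0$, $j=0,1,\dots$

We construct a path $y$ that overshoots each axis. Starting at $(d_0-1,1)$, it moves with velocity $(-1,a)$ for time $d_0$ and reaches
$$(-1,1+ad_0)=Q(d_1-1,1),\qquad d_1=ad_0+2.$$
It continues by symmetry, with durations $d_{j+1}=ad_j+2$. Each leg stays within distance one of the quadrant whose drift it uses, and $\|y(0)-x(0)\|\le2$. By Lemma 1 with $\epsilon=2$,

$$\|y(T)-x(T)\|\le4+6G(T).\tag{11}$$

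To estimate $K$, we use a phase $\theta\in\mathbb R/4\mathbb Z$. We specify it in the first quadrant and extend it by $\theta(Qx)=\theta(x)+1$. In both cases below it is a bi-Lipschitz function of the polar angle, so that

$$\|x-x'\|\asymp|r-r'|+\min(r,r')\operatorname{dist}(\theta,\theta').\tag{12}$$

**(a)** Let $a=1$ and $\theta=x_2/r$. Then $r$ is constant and $\dot\theta=1/r$. For two trajectories at initial distance at most one, with $r\le r'$, (12) gives
$$\|x(t)-x'(t)\|=O\big(1+\min(r,t/r')\big)=O(1+\sqrt t).$$

For the lower bound, take $d_0=k(k-1)$, so that $d_j=d_0+2j$. The path $y$ completes $k$ legs at time $T=(k+1)d_0$. At that time,
$$y(T)=Q^k(d_0+2k-1,1),\qquad x(T)=Q^k(0,d_0).$$
The distance is at least $d_0\sim k^2$, while $T\sim k^3$. Inequality (11) and the monotonicity of $G$ give $G(T)\ge cT^{2/3}$ for all large $T$.

**(b)** Let $a=1/2$ and $\theta=\log_2\big((x_1+2x_2)/r\big)$. Until a trajectory reaches the origin, $\dot r=-1/2$ and $\theta+\log_2r$ is constant. For two trajectories with $\delta=r'(0)-r(0)\ge0$, it follows that
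$$\operatorname{dist}(\theta(t),\theta'(t))\le\operatorname{dist}(\theta(0),\theta'(0))+3\delta/r(t)$$
while $r(t)>0$. Afterwards $r'(t)\le\delta$. By (12), $K$ is bounded.

Take $d_0=4+k2^k$ with $k\ge4$, so that $d_j=4+k2^{k-j}$. The path $y$ completes $k$ legs at time $T=2d_0+2k-8$, and $\|y(T)\|\ge k+3$. The trajectory $x$ has been at the origin since time $2d_0$. As $\log_2T\sim k$, inequality (11) and monotonicity give $G(T)\ge c\log T$ for all large $T$.

### 8.2 The example for the maximum norm

The state is $(h,w_1,w_2,z_1,z_2)$. The first three coordinates produce an oscillation, which drives the last two.

*The oscillation.* Let $\psi(u)=u-2\max(-1,\min(1,u))$. The function $g(u)=u+\psi(u)/4$ is odd and increasing. For $q\in\mathbb R^2$, write $u_1(q)=q_1+q_2/2$ and $u_2(q)=q_2-q_1/2$. Consider

$$\frac{dq}{d\tau}=q-\big(g(u_1),g(u_2)\big)=\tfrac12(-q_2,q_1)-\tfrac14\big(\psi(u_1),\psi(u_2)\big).\tag{13}$$

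The inner product of this field with $q$ is $\|q\|^2/4$ for small $q$, and $-\|q\|^2/4+O(\|q\|)$ for large $q$. Since $|\psi(u)|\le|u|$, the angular velocity is at least $1/2-\sqrt5/8>0$. So the field points strictly into some closed annulus, and rotates there at a rate bounded below.

These strict inequalities persist if $g$ is replaced by a step function that is uniformly close to it on the relevant bounded interval. Choose such a function of the form $\sum_jc_j\operatorname{sgn}(u-b_j)$, with finitely many terms and $c_j>0$. Fix $A>4\max_j|b_j|$, and take the Filippov system of

$$\dot h=-A,\qquad \dot w_i=-\sum_jc_j\operatorname{sgn}\big(u_i(w)-b_jh/A\big)\quad(i=1,2),$$

$$\dot z_1=\mathbf 1\{z_1<\min(z_2,w_1)\},\qquad \dot z_2=\mathbf 1\{z_2<\min(z_1,-w_1)\}.$$

This system is conical. While $h>0$, the vector $q=Aw/h$ solves the step-function version of (13) in the time $\tau=-\log h$. Starting in the annulus, we obtain a path $(h,w)$ along which $w_1$ changes sign infinitely often.

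*Nonexpansiveness.* Let $E(t)$ be the maximum-norm distance between two trajectories, and mark the second by bars. At almost every time with $E>0$, the derivative $\dot E$ equals the derivative of each signed coordinate difference that attains the maximum.

The difference in $h$ is constant. If $w_i-\bar w_i=E$, then the argument of each sign function in $\dot w_i$ exceeds its barred counterpart by at least $E/4$, so $\dot E\le0$.

In the remaining cases, $|w_1-\bar w_1|<E$, and by symmetry we may assume $z_1-\bar z_1=E$.

- Suppose $z_2-\bar z_2<E$. If $\dot z_1>0$, then $z_1\le\min(z_2,w_1)$. Hence $\bar z_1<\min(\bar z_2,\bar w_1)$ and $\dot{\bar z}_1=1$.
- Suppose $z_2-\bar z_2=E$ and $z_1\ne z_2$. Then the larger $z$-coordinate is at rest in both trajectories.
- Suppose $z_2-\bar z_2=E$ and $z_1=z_2$. At most one $z$-coordinate moves in each full-dimensional cell, so $\dot z_1=\dot z_2\le1/2$ at almost every such time. This common velocity is positive only if $z_1\le-|w_1|$. Then $\bar z_1=\bar z_2<-|\bar w_1|$, which forces $\dot{\bar z}_1=1/2$.

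In every case $\dot E\le0$.

*Unbounded sensitivity.* Keep the oscillating path $(h,w)$, and fix $k$. For small $\epsilon$, there are $k$ successive disjoint time intervals of length $\epsilon$ on which, alternately, $w_1>k\epsilon$ and $w_1<-k\epsilon$.

Start at $z=0$. In the $j$th interval, raise $z_1$ (if $w_1>0$) or $z_2$ (if $w_1<0$) at unit speed to the value $j\epsilon/2$. At all other times keep $z$ fixed. Then $z\ge0$ and $|z_1-z_2|\le\epsilon/2$ throughout.

This is an $\epsilon$-trajectory. While a coordinate is rising, subtracting $\epsilon$ from it gives a point near which the $z$-drift is the required one. While $z$ is at rest and $w_1\ge0$, adding $(0.9\epsilon,0.1\epsilon)$ to $z$ gives a point near which the $z$-drift is zero. The case $w_1\le0$ is symmetric.

The last two observations, with $\epsilon\to0$, also show that $(h,w,0,0)$ is an unperturbed trajectory. The deviation from it reaches $k\epsilon/2$. Since $k$ is arbitrary, (10) fails for every $C$, and hence so does (2). ∎

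## 9. Discussion

For conical systems below the square-root threshold, sensitivity to cumulative perturbations is determined, up to logarithms, by the unperturbed trajectories alone. Under bounded switching, it is bounded exactly when the system and its recession system have unique trajectories. Convexity enters Theorem 1 only as a way of verifying these hypotheses. Finiteness, shown to be necessary in [1], is used in the induction and again in Step 6, where it prevents slow motion along a set of equilibria.

Several questions remain open.

- **Unbounded switching.** Among conical systems with bounded $K$, we do not have an exact criterion that separates bounded from polylogarithmic sensitivity.
- **The power of the logarithm.** The exponent $n-1$ is optimal for $n=2$. We do not know the optimal exponent in higher dimensions.
- **Explicit constants.** Our constants come from compactness. Explicit bounds, and conditions under which they are uniform over the arrival rates of a network, would be useful.
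- **Above the threshold.** When $K$ grows like $\sqrt T$, the function $G$ can grow at least like $T^{2/3}$. The largest possible growth of $G$ for a given growth of $K$ is not determined here.

## Appendix A. Proof of Lemma 1

Put $\delta=\epsilon/(6V)$ and $I_k=[k\delta,(k+1)\delta)$. On $I_0$, set $\tilde x=x_0$ and let $\xi$ be any fixed element of $F(x_0)$.

For $k\ge1$, the mean velocity of $y$ over $I_k$ belongs to the polytope $\operatorname{Conv}F(B(y(k\delta),\epsilon+V\delta))$. Write it as a finite convex combination $\sum_j\theta_j\xi_j$, where $\xi_j\in F(p_j)$ and each $p_j$ lies in that ball. Divide $I_k$ into consecutive right-open intervals of lengths $\theta_j\delta$. On the $j$th of these, set $\tilde x=p_j$ and $\xi=\xi_j$.

Then $\|\tilde x-y\|\le\epsilon+2V\delta\le2\epsilon$. The integrals of $\xi$ and $\dot y$ agree over every $I_k$ with $k\ge1$, so
$$\Big\|\int_0^t\xi(s)\,ds-\big(y(t)-y(0)\big)\Big\|\le4V\delta.$$
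The function $U(t)=\tilde x(t)-x_0-\int_0^t\xi(s)\,ds$ is right-continuous and vanishes at zero. It satisfies $\|U\|\le2\epsilon+6V\delta=3\epsilon$. ∎
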